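# On Boolean Operations and Nested Binders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal regular expressions with binders allocate and release names in nested scopes. When the binders are not observed, they describe fewer languages than register automata. The standard example of this gap disappears once intersection is allowed, so we ask whether Boolean operations close the gap altogether.

They do not. A deterministic automaton with three registers has no equivalent expression, however binders, stars, intersections and complements are nested. More generally, let the star pass $r$ names from one iteration to the next. We show that the resulting hierarchy is strict at every level, and that Boolean operations cannot replace even one passed name. In contrast, a single intersection gives all register automata if finitely many auxiliary letters may be erased afterwards.

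## 1 Introduction

This paper compares two ways of describing computations with resources. In *nominal regular expressions with binders* [9], a resource is a name that lives as long as the scope of its binder, so resources are released in reverse order of allocation. In *register automata* [6], or equivalently orbit-finite nominal automata [3], lifetimes may overlap in any way.

Xiao and Tuosto [19] give a learning algorithm for the first model and contrast it with the algorithm of Moerman et al. [13] for the second. They note an advantage on each side. Orbit-finite automata are free from the constraint of nested scopes, while languages with binders are closed under intersection and resource-sensitive complementation. We ask whether Boolean operations can make up for nested scoping.

**Binders and Boolean operations.** To compare the models we consider *traces*, the sequences of letters and names that remain when binders are not observed. For instance,

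$$D=\langle 1.\,1\,\langle 2.\,2\rangle\rangle$$

describes two distinct names, and $O=\varepsilon+\langle 1.1\rangle$ describes at most one name. The usual example of a language needing overlapping lifetimes consists of the traces in which adjacent names differ [10]. With intersection it is simply

$$\varepsilon+\big(D^\star O\;\cap\;\langle 1.1\rangle D^\star O\big).$$

Boolean operations therefore add power on traces, because the operands may place their binders differently. With complementation one even obtains languages beyond register automata, such as the traces in which all names are distinct.

Expressions with nested binders and no Boolean operations are known to be weaker than the corresponding automata [8, 11]. Praveen and Srivathsan [16] prove a strict hierarchy for such expressions, based on the alternation of binders and stars. Kleene theorems for register automata use some further device to pass names between iterations: permutations on closing brackets [10], assignable memory [11], interleaved brackets [4], or contracting concatenation [15]. In each case the number of names passed depends on the automaton.

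We know of no earlier inexpressibility result in which binders, star and complement may be nested freely. Tan [18] separates register automata from pebble automata using chains of repeated names, but one star over a binder can follow such chains. Grohe's arity hierarchy for transitive closure [5] has the same shape as ours. It concerns unordered graphs, whereas traces are linearly ordered.

**Main contributions.** We introduce a star of *arity* $r$, which passes $r$ names between iterations. Let $\mathcal E_r$ be the class of trace languages definable with binders, regular and Boolean operations, and stars of arity at most $r$. Thus $\mathcal E_0$ corresponds to nominal regular expressions with intersection and complement.

- A deterministic automaton with $2r+3$ registers accepts a language outside $\mathcal E_r$ (Theorem 4). Hence no fixed arity yields a Kleene theorem.
- An expression of arity $r+1$, without intersection or complement, defines a language outside $\mathcal E_r$ (Theorem 5).
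- Every register automaton language is obtained from the intersection of two ordinary nominal regular expressions by erasing auxiliary letters (Theorem 6).

For the lower bounds we hide bits in the way names match across a trace, and let an automaton compute the parity of the bits along one of many paths. An expression becomes a constant-depth circuit, helped by a small family of functions that account for its stars. On some path all these functions are close to trivial, which leaves the circuit to compute parity alone. The use of low sensitivity to prove a hierarchy on ordered structures follows Rossman [17].

## 2 Background

We recall the two models and the facts about Boolean functions that we need. Fix a finite alphabet $\Sigma$ of *letters* and a countably infinite set $\mathcal N$ of *names*. A *trace* is a finite word over $\Sigma\cup\mathcal N$.

### 2.1 Nominal Languages

Nominal regular expressions are generated by

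$$ne ::= \varepsilon \mid \emptyset \mid a \mid x \mid ne+ne \mid ne\cdot ne \mid ne^\star \mid \langle x.ne\rangle \qquad (a\in\Sigma).$$

In [9, 19] they denote sets of words with explicit brackets. An *automaton with binders* is a finite automaton for such words in which each state has a level, the number of open binders.

**Theorem 1** ([9]). *Nominal regular expressions and automata with binders describe the same sets of bracketed words.*

We use the trace semantics of the basic expressions of [10]. Write a closed expression in canonical form [19], so that a binder enclosed in $d$ others binds the variable $d+1$. Under an injective map $\tau:\{1,\dots,d\}\to\mathcal N$, the variable $i$ denotes $\{\tau(i)\}$. The expression $\langle d+1.\,ne\rangle$ denotes the union of the languages of $ne$ under $\tau[d+1\mapsto\mathsf n]$, over all $\mathsf n$ outside the image of $\tau$. The other operations have their usual meaning.

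Every trace has a bracketing of depth at most one, in which each occurrence of a name is bound separately. The counterpart on traces of the depth-bounded complementation of [9] is therefore ordinary complementation.

### 2.2 Register Automata

A *register automaton* has finitely many states and $k$ registers holding names. A transition reads a specified letter or an arbitrary name. Its guard is a Boolean combination of equalities among the old register contents, the new contents and the name read, if any. A trace is accepted if it labels a run from an initial state to a final state, with arbitrary initial contents.

These automata correspond to nondeterministic orbit-finite automata [3]. Our deterministic examples store only names they have read and never inspect a register before writing to it. They are deterministic nominal automata in the sense of [3, 13].

### 2.3 Boolean Functions

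We regard a Boolean function as a map $g:\{0,1\}^V\to\{-1,1\}$, with Fourier coefficients $\hat g(T)$ for $T\subseteq V$. Probabilities and norms refer to the uniform distribution. Put

$$W_t(g)=\sum_{|T|\ge t}\hat g(T)^2,$$

so that $W_0(g)=1$. For $S\subseteq V$ and $\rho\in\{0,1\}^{V\setminus S}$, let $g_{S,\rho}$ be the function on $\{0,1\}^S$ obtained by fixing the other bits to $\rho$. Circuits have NOT gates and unbounded fan-in AND and OR gates.

**Theorem 2** ([12, 14]).

1. *$\mathbb E_\rho\,W_t(g_{S,\rho})=\sum_{T:\,|T\cap S|\ge t}\hat g(T)^2$.*
2. *(Bonami) A real function $\varphi$ of Fourier degree at most $k$ satisfies $\|\varphi\|_4\le 3^{k/2}\|\varphi\|_2$.*
3. *(Linial, Mansour and Nisan) For every $D$ there is an integer $\lambda$ such that, for all $s\ge2$, a function $g$ with a circuit of depth at most $D$ and size at most $2^s$ satisfies $W_{s^\lambda}(g)\le2^{-s}$.*

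Part 3 is a weakening of the bound $\sum_{|T|>t}\hat g(T)^2\le 2\cdot\mathrm{size}\cdot 2^{-t^{1/D}/20}$, proved in [12] for alternating circuits of depth $D$.

## 3 Nominal Iteration

This section defines the extended expressions and gives a criterion for a language to lie outside $\mathcal E_r$.

### 3.1 Preliminaries

It is convenient to split a binder into an unconstrained choice of a name and explicit freshness tests.

**Definition 1** (Extended expressions). *Expressions* are generated by

$$e ::= \varepsilon\mid\emptyset\mid a\mid x\mid[x=y]\mid[x\ne y]\mid e+e\mid e\cdot e\mid e\cap e\mid\neg e\mid\exists x.e\mid e^{\star(\bar x,\bar y)}.$$

In an *iteration* $e^{\star(\bar x,\bar y)}$, the tuples $\bar x,\bar y$ have a common length, its *arity*, and consist of pairwise distinct variables. These variables are free in the iteration.

An environment $\eta$ maps variables to names. The language $[\![e]\!]\eta$ is defined as follows.

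- The variable $x$ denotes $\{\eta(x)\}$. A test denotes $\{\varepsilon\}$ if it holds under $\eta$, and $\emptyset$ otherwise.
- Constants, union, concatenation, intersection and complement have their usual meaning on traces.
- $[\![\exists x.e]\!]\eta=\bigcup_{\mathsf n\in\mathcal N}[\![e]\!]\eta[x\mapsto\mathsf n]$.
- $[\![e^{\star(\bar x,\bar y)}]\!]\eta$ consists of the traces $w_1\cdots w_t$, with $t\ge0$, for which there are tuples $\eta(\bar x)=\bar{\mathsf n}_0,\dots,\bar{\mathsf n}_t=\eta(\bar y)$ such that
$$w_j\in[\![e]\!]\eta[\bar x\mapsto\bar{\mathsf n}_{j-1},\ \bar y\mapsto\bar{\mathsf n}_j]\qquad(1\le j\le t).$$

An expression is *plain* if it contains neither $\cap$ nor $\neg$. Its arity is the largest arity of its iterations. The class $\mathcal E_r$ consists of the languages of closed expressions of arity at most $r$.

Iteration of arity $0$ is the Kleene star, written $e^\star$.

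**Example 1.** The traces of names in which adjacent names differ are defined by the plain expression $\exists x\,\exists y.\,([x\ne y]\,y)^{\star(x,y)}$, of arity $1$.

By induction on $e$, the semantics is *equivariant*: $\pi([\![e]\!]\eta)=[\![e]\!](\pi\circ\eta)$ for every permutation $\pi$ of $\mathcal N$.

**Lemma 1.**

1. *Closed plain expressions of arity $0$ define exactly the trace languages of closed nominal regular expressions. The same holds when $\cap$ and $\neg$ are allowed on both sides.*
2. *The language of an automaton with $k$ registers is defined by a plain expression of arity at most $k$.*

*Proof.* For part 1, a binder is an existential quantifier followed by tests that the new name differs from those of the enclosing binders.

Conversely, translate $e$ relative to a depth $d$ and a map $\sigma$ from its free variables to $\{1,\dots,d\}$. A variable $x$ becomes $\sigma(x)$, a test becomes $\varepsilon$ or $\emptyset$ according to $\sigma$, and

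$$(\exists x.e)_{d,\sigma}=\sum_{i\le d}e_{d,\sigma[x\mapsto i]}+\big\langle d+1.\;e_{d+1,\sigma[x\mapsto d+1]}\big\rangle .$$

The translation commutes with the other operations. By induction, $e_{d,\sigma}$ denotes $[\![e]\!](\tau\circ\sigma)$ under every injective $\tau$.

For part 2, each transition is described by a plain expression whose free variables $\bar x,\bar y$ stand for the old and new contents. Apply Kleene's algorithm with unit $[x_1=y_1]\cdots[x_k=y_k]$, product $\exists\bar x'.\,e(\bar x,\bar x')\cdot f(\bar x',\bar y)$ and star $e^{\star(\bar x,\bar y)}$. Finally, quantify $\bar x$ and $\bar y$. ∎

**Remark.** The last argument also applies when transitions are labelled by expressions. So $\mathcal E_r$ is closed under every operation specified by an $r$-register automaton that calls its operands on successive factors.

### 3.2 Switchboards

Let $p$ be a prime with $\ell$ binary digits, and let $1\le M\le p$. Put $V=\{1,\dots,M\}\times\mathbb Z_p$. Let $\mathcal P_k$ be the set of polynomials over $\mathbb Z_p$ of degree less than $k$. Each $P\in\mathcal P_k$ selects a *path* $S_P=\{(i,P(i)):1\le i\le M\}\subseteq V$.

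**Definition 2** (Switchboards). A *$(p,M,k)$-switchboard* consists of:

- pairwise distinct names $\mathsf c_{i,v,b}$, for $(i,v)\in V$ and $b\in\{0,1\}$;
- traces $u_1,\dots,u_M$;
- traces $u_0^P$ and $u_{M+1}^P$ for $P\in\mathcal P_k$, whose lengths do not depend on $P$.

For $1\le i\le M$, let $U_i$ consist of the names in $u_i$ and all names $\mathsf c_{i,v,b}$. We require that each name belongs to at most three of the sets $U_i$.

For $z\in\{0,1\}^V$, let $\pi_i^z$ be the permutation that swaps $\mathsf c_{i,v,0}$ and $\mathsf c_{i,v,1}$ for each $v$ with $z_{i,v}=1$. Put

$$w_{P,z}=u_0^P\;\pi_1^z(u_1)\cdots\pi_M^z(u_M)\;u_{M+1}^P .$$

The intervals of positions occupied by these $M+2$ factors are the *segments* $0,\dots,M+1$. The *size* of the switchboard is the length of $w_{P,z}$ plus the total number of names it uses.

**Definition 3** (Hard languages). A language $L$ is *$(m,k)$-hard* if there is a constant $\gamma$ such that, for all $p$ and $M$ as above, some $(p,M,k)$-switchboard of size at most $p^m(M\ell)^\gamma$ satisfies

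$$w_{P,z}\in L\iff\bigoplus_{i=1}^M z_{i,P(i)}=1\qquad\text{for all }P\in\mathcal P_k,\ z\in\{0,1\}^V. \tag{1}$$

### 3.3 From expressions to circuits

An iteration can cross many segments at once. However, its parameters occur in only a few of them. Elsewhere its behaviour is determined by two positions and $2r$ names, whatever the number of variables in the expression.

**Lemma 2.** *Let $e_0$ be a closed expression of arity at most $r$. There is a constant $C$ such that every switchboard of size $N$ admits a set $G$ of at most $CN^{2r+2}$ Boolean functions of $z$ with the following properties.*

1. *Each $g\in G$ has a circuit of depth at most $C$ and size at most $N^{CM}$.*
2. *For every $P$, membership of $w_{P,z}$ in the language of $e_0$ is computed by a circuit of depth at most $C$ and size at most $N^C$, whose inputs are the bits of $z$ and the values $g(z)$ for $g\in G$.*

*Proof.* Implicit constants depend only on $e_0$. Let $X$ be its set of variables. Let $U$ consist of the names of the switchboard and $|X|+1+4r(M+2)$ further *spare* names. Since $N\ge 2pM$, we have $|U|=O(N)$.

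Fix $P$. An *instance* $(f,I,\eta)$ consists of a subexpression $f$ of $e_0$, a possibly empty interval $I$ of positions, and a map $\eta:X\to U$. It *holds* at $z$ if the factor $w_{P,z}[I]$ belongs to $[\![f]\!]\eta$. There are $N^{O(1)}$ instances, and we regard each as a Boolean function of $z$.

*Local instances.* Call an instance *local* if $I$ lies within one segment. On segments $0$ and $M+1$ it is constant. On segment $i$, where $1\le i\le M$, equivariance shows that it holds at $z$ exactly when

$$w_{P,0}[I]\in[\![f]\!](\pi_i^z\circ\eta).$$

The environment $\pi_i^z\circ\eta$ depends on at most $|X|$ bits of $z$. So every local instance has a circuit of constant size.

*Operations other than iteration.* An instance of an atomic expression is local or constantly false. A Boolean operation needs one gate, and a concatenation is an OR of at most $N+1$ binary ANDs. A quantifier is an OR over $U$: by equivariance, a witness outside $U$ can be exchanged with a spare name outside $\eta(X)$.

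*Iteration.* Consider $(f,I,\eta)$ with $f=e^{\star(\bar x,\bar y)}$. Choose any set $\Delta$ of segments, and let $B$ consist of their first and last positions. We claim that the instance holds at $z$ if and only if there are

- a splitting of $I$ into consecutive, possibly empty intervals $I_1,\dots,I_t$, with $1\le t\le4|\Delta|+1$, and
- tuples $\eta(\bar x)=\bar{\mathsf n}_0,\dots,\bar{\mathsf n}_t=\eta(\bar y)$ over $U$,

such that, writing $\eta_j=\eta[\bar x\mapsto\bar{\mathsf n}_{j-1},\bar y\mapsto\bar{\mathsf n}_j]$, for every $j$

$$(e,I_j,\eta_j)\text{ holds at }z,\quad\text{or}\quad I_j\cap B=\emptyset\text{ and }(f,I_j,\eta_j)\text{ holds at }z. \tag{2}$$

Given such a splitting, concatenating the factorisations of its pieces shows that the instance holds. Conversely, take a factorisation as in Definition 1. Keep the at most $2|\Delta|$ factors containing a position of $B$, and merge each maximal run of other factors into one piece. If there are no factors, use one empty piece. At most $4r(M+2)$ intermediate names remain. Those outside $U$ can be moved to unused spare names by a permutation fixing the trace, $\eta(X)$ and the other intermediate names. This proves the claim.

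The claim expresses $(f,I,\eta)$ by a circuit of depth three and size $N^{O(|\Delta|+1)}$ over the instances in (2). We use it with two choices of $\Delta$.

*First choice.* Let $\Delta$ contain all segments. An interval avoiding $B$ lies within one segment, so the instances of $f$ in (2) are local. By induction on subexpressions, every instance has a circuit over $z$ of depth $O(1)$ and size $N^{O(M)}$.

*The set $G$.* For an interval $I$ avoiding segments $0$ and $M+1$, let $U_I$ be the union of the sets $U_i$ over the segments meeting $I$. Call an instance $(e^{\star(\bar x,\bar y)},I,\eta)$ *detached* if $I$ is such an interval and $\eta$ maps no variable outside $\bar x,\bar y$ into $U_I$. Let $G$ be the set of functions defined by detached instances. It does not depend on $P$, and the first choice of $\Delta$ gives property 1.

For every $z$, all names of $w_{P,z}[I]$ lie in $U_I$. Hence a permutation fixing $U_I$ pointwise can be applied to $\eta$ without changing the function. Up to such permutations, $\eta$ is determined by the equalities between variables, by which variables of $\bar x,\bar y$ are sent into $U_I$, and by their values. Therefore

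$$|G|=O\big((N+1)^2(|U|+1)^{2r}\big)=O(N^{2r+2}).$$

*Second choice.* For the instance $(f,I,\eta)$, let $\Delta$ consist of segments $0$ and $M+1$ and the segments $i$ with $U_i\cap\eta(X)\ne\emptyset$. Then $|\Delta|\le3|X|+2$. An interval avoiding $B$ either lies within a segment of $\Delta$ or meets none of them. Since $\eta_j$ agrees with $\eta$ outside $\bar x,\bar y$, each instance of $f$ in (2) is local or detached. Induction on subexpressions now gives circuits of depth $O(1)$ and size $N^{O(1)}$ over $z$ and $G$. This is property 2. ∎

The next lemma is a weak form of a theorem of Kindler and Safra [7]. We include the standard hypercontractive proof.

**Lemma 3.** *Let $g:\{0,1\}^M\to\{-1,1\}$ and $\delta=W_k(g)\le1/M$. Some Boolean function of at most $4(k+1)9^k$ of the bits differs from $g$ on at most a fraction $M\delta$ of the inputs.*

*Proof.* Let $\partial_ig(z)=\frac12\big(g(z^{i\mapsto0})-g(z^{i\mapsto1})\big)$ and

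$$\mu_i=\Pr[\partial_ig\ne0]=\sum_{T\ni i}\hat g(T)^2.$$

Let $\varphi$ be the part of $\partial_ig$ of degree less than $k$, so that $\|\varphi\|_2^2\ge\mu_i-\delta$. The function $\partial_ig$ takes values in $\{-1,0,1\}$. Hölder's inequality and Theorem 2(2) therefore give

$$\|\varphi\|_2^2=\mathbb E[\varphi\cdot\partial_ig]\le\|\varphi\|_4\,\mu_i^{3/4}\le3^{k/2}\|\varphi\|_2\,\mu_i^{3/4}.$$

Thus $\mu_i-\delta\le3^k\mu_i^{3/2}$, and $\mu_i>2\delta$ implies $\mu_i\ge9^{-k}/4$. Also,

$$\sum_i\mu_i=\sum_T|T|\,\hat g(T)^2\le k+M\delta\le k+1.$$

So at most $4(k+1)9^k$ indices have $\mu_i>2\delta$.

Resample the other bits one at a time. Each step changes $g$ with probability $\mu_i/2\le\delta$. Some fixed values of these bits therefore change $g$ on at most a fraction $M\delta$ of the inputs. ∎

**Theorem 3.** *If $L$ is $(m,k)$-hard for positive integers with $k>m(2r+2)$, then $L\notin\mathcal E_r$.*

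*Proof.* Suppose that $e_0$ defines $L$ and has arity at most $r$. Take $C$ from Lemma 2, and take $\lambda$ from Theorem 2(3) for depth $C+3$. Let $p$ be a large prime and put $M=\ell^{\lambda+1}\le p$. Implicit constants below do not depend on $p$.

Take a switchboard satisfying (1), of size $N\le p^m\ell^{O(1)}$. Lemma 2 gives a set $G$ with $|G|\le p^{k-1}\ell^{O(1)}$. Its members have circuits of size at most $2^s$, where we may take $k\ell\le s=O(M\ell)$. Hence

$$W_{s^\lambda}(g)\le2^{-s}\le p^{-k}\qquad(g\in G).$$

Choose $P\in\mathcal P_k$ uniformly, and then a uniform assignment $\rho$ to the bits outside $S_P$. Any $k$ distinct elements of $V$ lie on the path of at most one of the $p^k$ polynomials. So $\Pr_P[\,|T\cap S_P|\ge k\,]\le|T|^kp^{-k}$ for every $T\subseteq V$. By Theorem 2(1), treating $|T|<s^\lambda$ and $|T|\ge s^\lambda$ separately,

$$\mathbb E_{P,\rho}\,W_k(g_{S_P,\rho})=\sum_T\hat g(T)^2\,\Pr_P[\,|T\cap S_P|\ge k\,]\le(s^{\lambda k}+1)\,p^{-k}.$$

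The sum of these expectations over $G$ is at most $\ell^{O(1)}/p$. For large $p$ we can thus fix $P$ and $\rho$ with

$$\sum_{g\in G}W_k(g_{S_P,\rho})\le\frac1{4M}.$$

By Lemma 3, we can replace each $g_{S_P,\rho}$ by a function of $O(1)$ bits, so that all replacements are simultaneously correct on at least three quarters of $\{0,1\}^{S_P}$.

Substitute $\rho$, and disjunctive normal forms of these functions, into the circuit of Lemma 2(2). The result has depth at most $C+3$ and size at most $2^{s'}$, where we may take $3\le s'=O(\ell)$. By (1), the function $g^*$ that it computes agrees with the parity of its $M$ inputs with probability at least $3/4$. Hence $W_M(g^*)\ge1/4$.

For large $p$, however, $(s')^\lambda\le\ell^{\lambda+1}=M$. Theorem 2(3) then gives $W_M(g^*)\le2^{-s'}<1/4$, a contradiction. ∎

## 4 The Arity Hierarchy

We apply Theorem 3 to two families of languages, each over two letters. We then show that auxiliary letters remove the obstruction.

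### 4.1 Deterministic automata

A trace of the language $L_k$ starts with $k$ names, which are loaded into registers $1,\dots,k$. It continues with a sequence of commands acting on the registers and on a flag, initially $0$. For $1\le s\le k$, write $\mathtt{test}^s$ and $\mathtt{move}^s$ for $s$ copies of the respective letter. The commands are:

- $\mathtt{test}^s\,\mathsf n$, which flips the flag if register $s$ holds $\mathsf n$;
- $\mathtt{move}^s\,\mathsf n\,\mathsf n_0\,\mathsf n_1$, which, if register $s$ holds $\mathsf n$, overwrites it with $\mathsf n_b$, where $b$ is the flag.

A trace of this form belongs to $L_k$ if the final flag is $1$. This description is a deterministic automaton with $k$ registers.

**Theorem 4.** *For every $r\ge0$ we have $L_{2r+3}\notin\mathcal E_r$. In particular, no nominal regular expression with intersection and complement defines $L_3$.*

*Proof.* By Theorem 3, it suffices to show that $L_k$ is $(1,k)$-hard for $k\ge3$.

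Register $1$ will represent a value in $\mathbb Z_p\times\{0,1\}$, and each other register a value in $\mathbb Z_p=\{0,\dots,p-1\}$. At each point, a register has a current *encoding* $\kappa$, an injection from its values to names. We use two lists of commands.

- $\mathrm{Apply}_s(F_0,F_1)$ is defined for maps $F_0,F_1$ on the values of register $s$. It takes an encoding $\kappa'$ by new names and lists $\mathtt{move}^s\,\kappa(v)\,\kappa'(F_0v)\,\kappa'(F_1v)$ for all values $v$. Afterwards $\kappa'$ is current. Exactly one command takes effect, so the value $v$ becomes $F_bv$, where $b$ is the flag.
- $\mathrm{Bit}_s(j)$, for $s\ge2$, lists $\mathtt{test}^s\,\kappa(v)$ for all $v$ whose binary digit of weight $2^j$ is $1$.

Let $P(Z)=\sum_{s=1}^ka_sZ^{s-1}$. The first $k$ names encode $(a_1,0),a_2,\dots,a_k$, under initial encodings that have disjoint images and do not depend on $P$.

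For $1\le i\le M$, the *round* $R_i$ contains, for each $2\le s\le k$ and $0\le j<\ell$, the commands

$$\mathrm{Bit}_s(j)\;\;\mathrm{Apply}_1(\mathrm{id},F)\;\;\mathrm{Bit}_s(j),$$

where $F$ adds $2^j\big(i^{s-1}-(i-1)^{s-1}\big)$ to the first component. The round ends with $\mathrm{Apply}_s(\mathrm{id},\mathrm{id})$ for each $s\ge2$. It changes the value of register $1$ from $(P(i-1),b)$ to $(P(i),b)$, preserves the other values, and leaves the flag at $0$. It does not depend on $P$.

Let $\mathsf c_{i,v,b}$ encode the value $(v,b)$ of register $1$ at the end of $R_i$. Let $R_{M+1}$ list $\mathtt{test}^1\,\mathsf c_{M,v,1}$ for all $v$. Define $u_0^P$ as the first $k$ names followed by $R_1$. Put $u_i=R_{i+1}$ for $1\le i\le M$, and $u_{M+1}^P=\varepsilon$.

Each round $R_1,\dots,R_M$ renews all encodings, so a name belongs to at most two sets $U_i$. The size is $O(M\ell p)$ for fixed $k$.

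The trace $\pi_i^z(u_i)$ is $R_{i+1}$ written for the encoding $(v,b)\mapsto\mathsf c_{i,v,b\oplus z_{i,v}}$. On entering segment $i$, the value $(P(i),b)$ is therefore read as $(P(i),b\oplus z_{i,P(i)})$. The last segment copies the resulting second component to the flag. This proves (1). ∎

### 4.2 One more name

Theorem 4 and Lemma 1 show that the hierarchy is infinite. To separate consecutive levels, an iteration of arity $r+1$ must follow more than $N^{2r+2}$ paths on a switchboard of size $N$.

Two devices make this possible. First, cutting between two adjacent copies of a name passes that name to the next factor. Second, a constant vector need not be passed at all. It can be guessed in each iteration and checked at the end, using the sum of the guesses and the sum of their squares. This is Behrend's convexity argument [2], which is used in a similar way to obtain unique paths in graphs [1].

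**Theorem 5.** *For every $r\ge0$, some closed plain expression of arity $r+1$ defines a language outside $\mathcal E_r$. Hence $\mathcal E_0\subsetneq\mathcal E_1\subsetneq\mathcal E_2\subsetneq\cdots$.*

*Proof.* Put $d=3r+4$. We construct an expression whose language is $(3,2d)$-hard. Since $2d>3(2r+2)$, Theorem 3 then applies.

*Tables.* Let $\Sigma=\{\sharp,\dashv\}$. A *table* is a trace $\sharp\,\bar{\mathsf n}_1\cdots\sharp\,\bar{\mathsf n}_j\dashv$, whose rows $\bar{\mathsf n}_1,\dots,\bar{\mathsf n}_j$ are tuples of names of equal length. Put

$$\mathrm{Rows}=(\sharp+\exists x.x)^\star,\qquad\mathrm{Look}(\bar\xi)=\mathrm{Rows}\cdot\sharp\cdot\bar\xi\cdot\mathrm{Rows}\cdot{\dashv}.$$

A table with rows of length $|\bar\xi|$ matches $\mathrm{Look}(\bar\xi)$ under $\eta$ exactly when $\eta(\bar\xi)$ is one of its rows.

*Stages.* For $1\le i\le M$, *stage* $i$ is a system of constraints on the following variables:

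- counters $A_j,A_j'\in\{0,\dots,(M+1)p\}$ and increments $v_j\in\{0,\dots,p-1\}$, for $1\le j\le d$;
- sums $Q_0,\dots,Q_d\in\{0,\dots,dMp^2\}$ and addresses $\alpha_0,\dots,\alpha_d\in\mathbb Z_p$;
- bits $b,b'$ and a pair $\sigma\in\mathbb Z_p\times\{0,1\}$;
- $x_1,\dots,x_{r+1},y_1,\dots,y_{r+1}$, each a triple of counter values;
- $t,t'$, each a triple consisting of a counter value, a sum and a bit.

Each of the following equations is one constraint, and they are taken in this order.

1. $x_h=(A_{3h-2},A_{3h-1},A_{3h})$ for $h\le r+1$; $\ t=(A_d,Q_0,b)$; $\ \alpha_0=0$.
2. For $j=1,\dots,d$:
$$A_j'=A_j+v_j,\qquad Q_j=Q_{j-1}+v_j^2,$$
$$\alpha_j\equiv\alpha_{j-1}+(A_j'-iv_j)\,i^{j-1}+v_j\,i^{d+j-1}\pmod p.$$
3. $\sigma=(\alpha_d,b)$.
4. $b'$ equals the second component of $\sigma$.
5. $y_h=(A'_{3h-2},A'_{3h-1},A'_{3h})$ for $h\le r+1$; $\ t'=(A'_d,Q_d,b')$.

Let $\bar\xi_1,\dots,\bar\xi_q$ be the tuples of variables occurring in the successive constraints. They depend only on $r$. For fixed $r$, each constraint has $O(M^3p^3)$ satisfying tuples.

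*The expression.* Let $e$ be obtained from

$$t\cdot\mathrm{Rows}\cdot{\dashv}\cdot\mathrm{Look}(\bar\xi_1)\cdots\mathrm{Look}(\bar\xi_q)\cdot\mathrm{Rows}\cdot\sharp\cdot t'$$

by existentially quantifying all variables except $\bar x$ and $\bar y$. Our expression is

$$\exists\bar x\,\exists\bar y\,\exists t.\;\;\bar x\cdot e^{\star(\bar x,\bar y)}\cdot t\cdot\mathrm{Rows}\cdot{\dashv}\cdot\bar y\cdot t. \tag{3}$$

It is plain, has arity $r+1$, and does not depend on $p$ or $M$.

*The switchboard.* Give each value of each variable of each stage its own name, with one exception: $\bar y,t'$ in stage $i$ share their names with $\bar x,t$ in stage $i+1$. Let $\mathsf c_{i,v,b}$ name the value $(v,b)$ of $\sigma$ in stage $i$.

Let $T_i$ consist of the $q$ tables listing the satisfying tuples of the constraints of stage $i$, followed by a *copy table*. The copy table has a row $\mathsf n\,\mathsf n$ for each name $\mathsf n$ of a value of $t'$.

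Write $P\in\mathcal P_{2d}$ as

$$P(Z)=\sum_{j=1}^d\big(a_jZ^{j-1}+a_j'Z^{d+j-1}\big),\qquad a,a'\in\{0,\dots,p-1\}^d.$$

Let $\mathit{in}_P$ list the names of $\bar x,t$ in stage $1$ that represent $A=a$, $Q_0=0$ and $b=0$. Let $\mathit{out}_P$ list the names of $\bar y,t'$ in stage $M$ that represent $A'=a+Ma'$, $Q_d=M|a'|^2$ and $b'=1$. Here $|\cdot|$ is the Euclidean norm. Put

$$w_{P,0}=\mathit{in}_P\cdot{\dashv}\cdot T_1\cdots T_M\cdot\mathit{out}_P.$$

For $1\le i\le M$, segment $i$ starts at the table for item 4 in $T_i$. Segment $M+1$ is $\mathit{out}_P$. A name is used in at most two consecutive stages, so it belongs to at most three sets $U_i$. The size is $O(M^4p^3)$.

The names $\mathsf c_{i,v,b}$ occur only in the tables for items 3 and 4 of stage $i$, and $\pi_i^z$ acts on the second of these. In $w_{P,z}$ these two tables together enforce

$$b'=b\oplus z_{i,\alpha_d}.$$

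All other tables are unchanged.

*Verification of (1).* Every match of $e$ contains $q+1$ occurrences of $\dashv$, and $w_{P,z}$ contains $1+M(q+1)$. A match of (3) therefore has exactly $M$ iterations. The $i$-th iteration checks the constraints of stage $i$. It ends after the first name of a row of the copy table, so the following factor starts with the same name.

Thus matches correspond to solutions of the $M$ stages in which each stage starts with the final counters, sum and bit of the preceding one, and the values at the two ends are given by $\mathit{in}_P$ and $\mathit{out}_P$.

Let $v^{(i)}$ be the vector of increments in stage $i$ of such a solution. The values at the ends give $\sum_iv^{(i)}=Ma'$ and $\sum_i|v^{(i)}|^2=M|a'|^2$. Hence

$$\sum_i|v^{(i)}-a'|^2=M|a'|^2-2M|a'|^2+M|a'|^2=0.$$

So $v^{(i)}=a'$ for all $i$. In stage $i$ we then have $A_j'-iv_j=a_j$, and therefore $\alpha_d=P(i)$. The final bit is $\bigoplus_iz_{i,P(i)}$, and it must be $1$.

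Conversely, if this parity is $1$, choosing $v^{(i)}=a'$ throughout gives a solution within the stated ranges. This proves (1). ∎

### 4.3 Hiding letters

The operands of an intersection cannot see each other's choices. We now show that two operands suffice if they can share choices from a finite set. The alternating cuts in the next lemma are close in spirit to Piórkowski's translation of register automata into Scoped MSO [15].

**Lemma 4.** *Consider a family of nonempty subintervals of $\{1,\dots,n\}$, repetitions allowed, covering each position at most $\kappa$ times. The intervals can be enlarged within $\{1,\dots,n\}$ and given two colours so that each colour covers every position at most $\kappa^2$ times, and any two intervals of one colour are disjoint or nested.*

*Proof.* We use induction on $\kappa$, the case $\kappa=0$ being trivial. Put $q_0=0$ and $q_1=1$. While $q_j\le n$, let $q_{j+1}$ be the least integer greater than $q_j$ that lies in no interval containing $q_j$.

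An interval containing $q_j$ lies strictly between $q_{j-1}$ and $q_{j+1}$. Enlarge it to all positions strictly between them, and colour it by the parity of $j$. These enlarged intervals cover each position at most $\kappa$ times per colour. Those of one colour are equal or disjoint.

Every remaining interval lies in a gap strictly between some $q_j$ and $q_{j+1}$. Each position of that gap is covered by an original interval containing $q_j$, so the remaining intervals cover it at most $\kappa-1$ times. Apply the induction hypothesis inside each gap. A gap is contained in or disjoint from each interval already enlarged, and $\kappa+(\kappa-1)^2\le\kappa^2$. ∎

**Theorem 6.** *For every register automaton over $\Sigma$ there are a finite set $\Gamma$ of new letters and two closed nominal regular expressions over $\Sigma\cup\Gamma$ such that erasing $\Gamma$ from the intersection of their trace languages gives the language of the automaton.*

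*Proof.* Let the automaton have $k$ registers. A step involves at most $K=2k+1$ *items*: the old contents, the new contents and the name read. By splitting transitions, assume that each guard is consistent and decides all equalities between items. A *schedule* is a sequence of transitions from an initial to a final state in which consecutive guards agree on the equalities between their shared register contents.

*Classes.* Fix a schedule. Identify the new contents of each step with the old contents of the next, and identify items that a guard declares equal. Each resulting *class* $c$ occurs in an interval $I_c$ of steps, and each step meets at most $K$ classes. Since consecutive guards agree, these identifications add no equalities within a step. The *positions of $c$* are the steps at which the name read belongs to $c$.

A trace with letters and names in the prescribed places follows the schedule exactly when the classes can be named so that each position carries the name of its class, and classes with overlapping intervals have different names.

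Say that $c$ *watches* $c'\ne c$ if $\min I_{c'}\in I_c$. Of two classes with overlapping intervals, at least one watches the other. Classes without positions can always be given new names. So the trace follows the schedule exactly when every class $c$ satisfies:

> $(\ast)$ some name is carried by all positions of $c$ and by no position of a class that $c$ watches.

Let $J_c$ be the union of $I_c$ and the intervals of the classes that $c$ watches. It is an interval. If $j\in J_c$, then $I_c$ contains $\min I_{c'}$ for one of the at most $K$ classes $c'$ with $j\in I_{c'}$. Hence the intervals $J_c$ cover each position at most $K^2$ times. By Lemma 4, they can be enclosed in bracket pairs of two colours, one pair per class, so that each colour is well nested with depth at most $K^4$.

*Annotations.* The alphabet $\Gamma$ contains opening and closing brackets for each colour and each level up to $K^4$. It also contains *labels*, one of which is placed before each symbol of the trace. A label specifies a transition and, for each colour and level, a demand: "equal", "different" or none.

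An annotation is *correct* if:

- its transitions form a schedule matching the letters and the places of names;
- the brackets of each colour are well nested and marked with their levels;
- for each class $c$, some bracket pair encloses $J_c$, and its colour and level have demand "equal" at the positions of $c$ and "different" at the positions of the classes that $c$ watches.

Belonging to the same class is a reachability property of the transitions. Correctness is therefore definable in monadic second-order logic over a finite alphabet, and is checked by a finite automaton.

*The expressions.* For each colour, extend this finite automaton as follows. At an opening bracket of that colour and level $h$, it opens a binder $\exists x_h$, which it closes at the matching bracket. It reads each name by $\exists x.\,x\cdot\beta$, where $\beta$ is the product of the tests $[x=x_h]$ and $[x\ne x_h]$ demanded for its open levels.

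Treating tests as letters, Theorem 1 converts this automaton to an expression with the same bracketed words. Reading its binders as $\exists$ gives a plain expression of arity $0$, and Lemma 1 converts that to a nominal regular expression.

An annotated trace matching both expressions satisfies $(\ast)$ for every class, so its erasure is accepted. Conversely, annotate an accepted trace with its schedule, the brackets constructed above and only the required demands. Binding the name of each class at its bracket pair shows that both expressions match. ∎

The intersection in Theorem 6 lies in $\mathcal E_0$. Applying the theorem to $L_{2r+3}$ shows that no class $\mathcal E_r$ is closed under erasing letters.

## 5 Conclusions

Boolean operations do not compensate for nested scoping. Some three-register targets of the learner of [13] cannot be assembled from the trace languages of the hypotheses of [19] by regular and Boolean operations, even under further binders. Each additional name passed through an iteration strictly increases expressiveness. On the other hand, once traces carry suitable annotations from a finite alphabet, two automata with binders are enough.

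Two questions remain open. The counting in Theorem 3 needs three registers when $r=0$, and we do not know whether $\mathcal E_0$ contains all languages of deterministic automata with one or two registers. We also do not know whether the least arity needed for a given deterministic automaton is computable.
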